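# Boolean Rank of Post-Nonlinear Mixtures with Non-Binary Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear mixture model represents a binary matrix as $\Phi_\delta(\boldsymbol W\boldsymbol H^{\mathsf T})$, where $\Phi_\delta$ equals $0$ below $\delta$ and $1$ above $1-\delta$. For binary factors this is the *Boolean* product, but algorithms work with continuous factors. We ask how large the Boolean rank can be when a binary matrix is fitted exactly by $K$ terms with factors in $[0,1]$. We show that it is always at most $K$ if $\delta\le (K+1)^{-2}$, and that this order of magnitude is optimal. For $300K^{-2}\le\delta\le K^{-1}$, the smallest such matrix of Boolean rank greater than $K$ has $\exp\Theta(\ln(\delta K^2)/(\delta K))$ entries. For $\delta=K^{-\alpha}$, with $\alpha$ fixed and $K\to\infty$, the worst-case Boolean rank is $(\lceil 1/(\alpha-1)\rceil+o(1))K$ if $\alpha>1$, and $\exp(K^{1-\alpha+o(1)})$ if $0<\alpha<1$.

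**Keywords:** Boolean factorization, post-nonlinear mixture, Boolean rank, relaxation, thresholding

## 1. Introduction

The Boolean factorization of a binary matrix describes the data as a superposition of a few, possibly overlapping, binary sources. Since it is hard to compute, many methods optimize over nonnegative factors and use a penalty to drive them towards binary values [1, 2].

Miron, Diop, Larue, Robin and Brie [3] adapted this strategy to overlapping sources. They apply to $\boldsymbol W\boldsymbol H^{\mathsf T}$ a nonlinearity that saturates at $1$ and has a *dead zone* $[0,\delta]$ on which it vanishes. Their model agrees with the Boolean one at binary factors, for every $\delta<1/2$. At other factors, however, many weak contributions can add up to a one while the dead zone hides them at the zeros. This raises the following question: *if the relaxed model fits a binary matrix exactly with $K$ sources, how many Boolean sources may the matrix require?*

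Two extreme cases are understood. Without a dead zone, the supports of the factors form a Boolean decomposition. This is the equivalence used by Truong *et al.* [4] (see also [5]). At the other extreme, a hard threshold with unbounded factors leads to the *rounding rank* of Neumann, Gemulla and Miettinen [6], which gives no upper bound on the Boolean rank.

A related family of results concerns the *approximate nonnegative rank* in communication complexity [7, 8]. At constant error, the identity matrix shows that this rank can be exponentially smaller than the Boolean rank. This example says little about small errors: by a theorem of Alon [9], it gives only a polynomial gap for $K^{-1}\le\delta\le K^{-1/2}$. We know of no earlier work determining how the worst-case gap depends on $\delta$.

**Contributions:** We answer the question for exact fits with factors in $[0,1]$, and find three regimes.

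- The relaxation is exact for matrices of all sizes up to a dead zone of order $K^{-2}$, and no further. For $300K^{-2}\le\delta\le K^{-1}$, we determine the logarithm of the size of the smallest counterexample up to a constant factor. The lower bound comes from a randomized thresholding algorithm.
- Between $K^{-2}$ and $K^{-1}$, the worst-case ratio of the Boolean rank to $K$ is asymptotically a staircase. It rises from $r$ to $r+1$ when $\delta$ is of order $K^{-1-1/r}$.
- For $K^{-1}\le\delta\le1/5$, the logarithm of the worst-case Boolean rank is $\delta K$ up to powers of $\ln K$. The identity matrix gives only $\delta^2K$.

Section 2 defines the quantities under study. Sections 3, 4 and 5 treat the three regimes, and Section 6 concludes. Three auxiliary lemmas are proved in Appendix A.

**Notation:** Matrices are written in bold capitals, and $[n]=\{1,\dots,n\}$. The density of a subset $A$ in its ambient finite set is $\mu(A)$, and $1[\cdot]$ denotes an indicator. A *rectangle* is the product of a set of rows and a set of columns. It is a *1-rectangle* of $\boldsymbol X$ if $\boldsymbol X$ equals $1$ on it. The Boolean rank $\operatorname{rank}_{\mathbb B}\{\boldsymbol X\}$ is the least number of 1-rectangles covering all the ones of $\boldsymbol X$.

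## 2. Post-nonlinear mixtures and their *Boolean* rank

For $0\le\delta<1/2$, let $\Phi_\delta$ equal $0$ on $[0,\delta]$, equal $1$ on $[1-\delta,\infty)$, and be linear in between. It acts on matrices entry by entry.

**Definition 2.1** (Mixture). *A binary $N\times M$ matrix $\boldsymbol X$ is a $(K,\delta)$-mixture if $\boldsymbol X=\Phi_\delta(\boldsymbol Z)$, where $\boldsymbol Z=\boldsymbol W\boldsymbol H^{\mathsf T}$, $\boldsymbol W\in[0,1]^{N\times K}$ and $\boldsymbol H\in[0,1]^{M\times K}$. Equivalently,*
$$\boldsymbol Z_{ij}\le\delta\ \text{ if }\boldsymbol X_{ij}=0,\qquad \boldsymbol Z_{ij}\ge1-\delta\ \text{ if }\boldsymbol X_{ij}=1. \tag{1}$$

The parameter $\delta$ can also be read as a fitting accuracy. For the sigmoid $\Phi(x)=1/(1+e^{-\gamma(x-1/2)})$ used in the algorithm of [3], with any slope $\gamma>0$, condition (1) says that every entry of $\boldsymbol X-\Phi(\boldsymbol Z)$ has modulus at most $\Phi(\delta)$.

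We study two quantities:

- $R(K,\delta)$, the supremum of the Boolean ranks of $(K,\delta)$-mixtures of all sizes. It is nondecreasing in both arguments, and $R(K,\delta)\ge K$. We call the relaxation *exact* if $R(K,\delta)=K$.
- $S(K,\delta)$, the least number of entries of a $(K,\delta)$-mixture of Boolean rank greater than $K$.

Table 1 summarizes our results on $R(K,\delta)$.

| Exponent | $R(K,K^{-\alpha})$ | Result |
|---|---|---|
| $\alpha>2$ | $K$, for large $K$ | Theorem 3.1 |
| $1<\alpha\le2$ | $(\lceil 1/(\alpha-1)\rceil+o(1))K$ | Corollary 4.1 |
| $\alpha=1$ | $K^{1+o(1)}$ | Theorem 5.1 |
| $0<\alpha<1$ | $\exp(K^{1-\alpha+o(1)})$ | Theorems 5.1 and 5.2 |

Table 1: Worst-case Boolean rank for fixed $\alpha$ and $K\to\infty$.

Two small examples help to fix ideas. For $K=2$ and $\delta=1/3$, consider
$$\boldsymbol Z=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}\begin{pmatrix}1&0&1/3\\0&1&1/3\end{pmatrix}=\begin{pmatrix}1&0&1/3\\0&1&1/3\\1&1&2/3\end{pmatrix},\qquad \boldsymbol X=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix}.$$
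The Boolean rank of $\boldsymbol X$ is 3. With $K\ge2$ terms, the same construction has Boolean rank $K+1$ for $\delta=1/(K+1)$. This suggests a critical dead zone of order $1/K$, but we will see that exactness is lost much earlier.

Next, for $\delta>0$, the single term $w_i=\delta^{-i}$, $h_j=\delta^{j}$ produces triangular matrices of arbitrarily large Boolean rank, as for the nested matrices of [6]. A bound on the factors is therefore needed. We use $[0,1]$, the range targeted by the normalization in [3].

## 3. Exactness of the relaxation

### 3.1. Thresholding the factors

By (1), any rectangle on which $\boldsymbol Z>\delta$ is a 1-rectangle. All our upper bounds rest on this observation.

**Lemma 3.1** (Multiple thresholds). *If positive integers $r_1,\dots,r_K$ satisfy $\sum_k\delta^{r_k/(r_k+1)}<1-\delta$, then $R(K,\delta)\le\sum_kr_k$.*

*Proof.* Fix $k$, and put $r=r_k$ and $\tau=\delta^{1/(r+1)}$. The sets
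$$\{i:\boldsymbol W_{ik}>\tau^s\}\times\{j:\boldsymbol H_{jk}>\tau^{r+1-s}\},\qquad s\in[r],$$
are 1-rectangles. If $\boldsymbol W_{ik}\boldsymbol H_{jk}>\tau^r$, then $\tau^s<\boldsymbol W_{ik}\le\tau^{s-1}$ for some $s\in[r]$. Hence $\boldsymbol H_{jk}>\tau^{r+1-s}$, and $(i,j)$ is covered. An entry covered for no $k$ therefore has $\boldsymbol Z_{ij}<1-\delta$, so it is a zero. □

**Theorem 3.1** (Exactness: a sufficient condition). *If $\delta\le(K+1)^{-2}$, the relaxation is exact. A Boolean decomposition is obtained by replacing the entries of $\boldsymbol W$ and $\boldsymbol H$ that exceed $\sqrt\delta$ by $1$, and the others by $0$.*

*Proof.* We have $K\sqrt\delta\le K/(K+1)<1-\delta$. Apply Lemma 3.1 with all $r_k=1$. □

### 3.2. A counterexample for dead zones of order $K^{-2}$

The difficulty in building mixtures is that *every* entry of $\boldsymbol Z$ must avoid the interval $(\delta,1-\delta)$. Saturation allows us to hide unwanted entries under binary terms.

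Let $\boldsymbol Z$ have $n$ terms with factors in $[0,1]$, and choose $L$ rectangles, possibly empty, called *masks*. An entry is *free* if it lies in no mask.

**Lemma 3.2** (Masks). *Suppose that every free entry of $\boldsymbol Z$ lies in $[0,\delta]\cup[1,\infty)$. Let $\boldsymbol X$ equal $1$ on the masks and $\Phi_\delta(\boldsymbol Z)$ elsewhere.*

1. *$\boldsymbol X$ is an $(n+L,\delta)$-mixture.*
2. *If the free ones cannot be covered by $n$ 1-rectangles of $\boldsymbol X$, then one can add $L$ rows and $L$ columns to obtain an $(n+L,\delta)$-mixture of Boolean rank greater than $n+L$.*

*Proof.* For the first claim, add one binary term per mask.

For the second, append to both $\boldsymbol W$ and $\boldsymbol H$, for each mask, a row equal to the unit vector of its term. The new entries of the product are binary, and the new $L\times L$ corner is an identity matrix. Its diagonal requires $L$ distinct rectangles. Each of these meets the original matrix only inside the corresponding mask, so more than $n$ further rectangles are needed. □

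**Theorem 3.2** (A family of counterexamples). *Let $m\ge2$ and $g\ge1$ be integers, and let $1/(m^2g)\le\delta<1/2$. Suppose that $K\ge12mg$, or that $g=1$ and $K\ge8m-4$. Then some $(K,\delta)$-mixture with $N,M\le K+2(g+1)^{4m}$ has Boolean rank greater than $K$.*

*Proof. The construction.* Put $\nu=4m-3$, and index $n=\nu g$ terms by $[\nu]\times[g]$. A *map* will mean a partial map from $[\nu]$ to $[g]$. There are three kinds of rows and three kinds of columns:

| | Label | Row of $\boldsymbol W$ or of $\boldsymbol H$ |
|---|---|---|
| row | $e_k$, with $k\in[\nu]\times[g]$ | $k$th unit vector |
| row | map $\psi$ defined at $m$ points | indicator of its graph |
| row | $A\subseteq[\nu]$ of size $2m-1$ | indicator of $A\times[g]$, divided by $mg$ |
| column | $e_k$, with $k\in[\nu]\times[g]$ | $k$th unit vector |
| column | $I\subseteq[\nu]$ of size $m$ | indicator of $I\times[g]$ |
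| column | map $\varphi$ defined at $2m-1$ points | indicator of its graph, divided by $m$ |

We use the following masks:

- all rows $e_k$ against all columns $\varphi$;
- all rows $A$ against all columns $e_k$;
- for each $i\in[\nu]$, the rows $\psi$ with $i\in\operatorname{dom}\psi$ and the rows $A$ with $i\notin A$, against the columns $I$ with $i\in I$ and the columns $\varphi$ with $i\notin\operatorname{dom}\varphi$;
- for each $(i,y)\in[\nu]\times[g]$, the rows $\psi$ with $\psi(i)=y$, against the columns $\varphi$ for which $\varphi(i)$ is defined and differs from $y$.

The total number of terms is $\nu(2g+1)+2\le12mg$. For $g=1$ the last masks are empty and can be omitted, which leaves $8m-4$ terms. We add empty masks to reach exactly $K$ terms.

Entries between rows $e_k,\psi$ and columns $e_k,I$ are integers. The other free entries are as follows:

- $(\psi,\varphi)$ is free iff $\varphi$ extends $\psi$, and its value is then $1$;
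- $(A,I)$ is free iff $I\subseteq A$, and its value is then $1$;
- $(A,\varphi)$ is free iff $A\cup\operatorname{dom}\varphi=[\nu]$. The two sets then share exactly one point, so the value is $1/(m^2g)\le\delta$.

By Lemma 3.2, it suffices to show that $n$ 1-rectangles cannot cover the free ones. The size bound follows by counting labels.

*The lower bound.* Suppose that $n$ 1-rectangles suffice. The entries $(e_k,e_{k'})$ are free and form an identity matrix. We can therefore name the rectangles $P_k$, with $(e_k,e_k)\in P_k$. A row $\psi$ can belong to $P_{(i,y)}$ only if $\psi(i)=y$, and a column $I$ only if $i\in I$.

Call a pair $(A,i)$ with $i\in A$ *good* if the row $A$ belongs to $P_{(i,y)}$ for some $y$. Every $m$-subset $I$ of $A$ contains such an $i$, because $(A,I)$ is covered. Thus each $A$ occurs in at least $m$ good pairs.

The transformation $(A,i)\mapsto(([\nu]\setminus A)\cup\{i\},i)$ is a bijection of the set of pairs. By averaging, some set $B$ of size $2m-1$ contains $m$ points $i$ such that $(A_i,i)$ is good, where $A_i=([\nu]\setminus B)\cup\{i\}$.

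Define $\psi$ at these points so that the row $A_i$ belongs to $P_{(i,\psi(i))}$, and extend $\psi$ to a map $\varphi$ with domain $B$. The entry $(\psi,\varphi)$ is a free one, so it lies in $P_{(i,\psi(i))}$ for some $i\in\operatorname{dom}\psi$. This rectangle also contains $(A_i,\varphi)$, which is a zero. This is a contradiction. □

**Corollary 3.1** (Exactness: a necessary condition). *If $K\ge15$ and $64(K-3)^{-2}\le\delta<1/2$, the relaxation is not exact.*

*Proof.* Take $g=1$ and $m=\lfloor(K+4)/8\rfloor\ge(K-3)/8$. □

In this counterexample, all entries of the factors belong to $\{0,1/m,1\}$. Thus an exact fit whose factors are entrywise within $O(1/K)$ of binary values does not certify a Boolean decomposition with $K$ terms.

### 3.3. The role of the matrix size

The matrices of Corollary 3.1 are exponentially large in $K$. This is unavoidable, because smaller matrices can be decomposed by drawing the thresholds at random, in the spirit of randomized rounding [10].

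> **Algorithm 3.1: Random thresholding**
>
> **Input:** $\boldsymbol W,\boldsymbol H,\delta$
>
> **Output:** binary factors $\bar{\boldsymbol W},\bar{\boldsymbol H}$
>
> *STEP 1: Scales.* Let $\ell$ be the least integer with $4^\ell\ge16\delta K^2$, and put $\theta=2^\ell/(4K)$.
>
> *STEP 2: Sampling.* Draw $\xi_1,\dots,\xi_K$ independently from $\{-\ell,\dots,\ell\}$. Each nonzero value has probability $2^{-\ell/2}/(2\ell)$.
>
> *STEP 3: Thresholding.* Set $\bar{\boldsymbol W}_{ik}=1[\boldsymbol W_{ik}>2^{\xi_k}\theta]$ and $\bar{\boldsymbol H}_{jk}=1[\boldsymbol H_{jk}>2^{-\xi_k}\theta]$.

**Theorem 3.3** (Exactness for matrices of moderate size). *Let $K^{-2}\le\delta\le1/(32K)$, and let $\boldsymbol X$ be an $N\times M$ $(K,\delta)$-mixture with*
$$\ln(2NM)\le\frac{\ln(16\delta K^2)}{450\,\delta K}.$$
*With probability at least $1/2$, Algorithm 3.1 returns an exact Boolean decomposition of $\boldsymbol X$.*

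*Proof.* We have $\ell\ge2$ and $4^\ell<64\delta K^2\le2K$. Putting $\tau=2^\ell\theta$, we obtain
$$\delta\le\theta^2\le\frac1{8K},\qquad 2^{-\ell}\theta=\frac1{4K},\qquad \tau<16\delta K.$$
Since $\theta^2\ge\delta$, no zero is ever covered.

Fix a one $(i,j)$ and a term $k$. Write $w=\boldsymbol W_{ik}$, $h=\boldsymbol H_{jk}$ and $x=wh$. We claim that if $x>1/(4K)$, then
$$\Pr\{\text{term $k$ misses }(i,j)\}\le\exp\!\left(-\frac{\ell x}{10\tau}\right). \tag{2}$$
Note that $w,h\ge x$. There are three cases.

- If $x>\tau$, every value of $\xi_k$ covers the entry.
- If $\theta<x\le\tau$, the value $0$ covers it. The probability in (2) is then at most $2^{-\ell/2}\le e^{-\ell/10}$.
- If $1/(4K)<x\le\theta$, the covering values are those in the open interval $(\log_2(\theta/h),\log_2(w/\theta))$. Its length is $\log_2(x/\theta^2)>1$, its left end is below $\ell$, and its right end is above $-\ell$. It therefore contains an integer of $[-\ell,\ell]$. This integer has probability at least $2^{-\ell/2}/(2\ell)\ge\ell2^{-\ell}/10\ge\ell x/(10\tau)$, where we used $2^{\ell/2}\ge\ell^2/5$.

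This proves (2). The terms with $x>1/(4K)$ contribute at least $1-\delta-1/4\ge1/2$ to $\boldsymbol Z_{ij}$. By independence, the entry is missed with probability at most $\exp(-\ell/(20\tau))$. This is at most $1/(2NM)$, because $\ell\ge\ln(16\delta K^2)/\ln4$ and $320\ln4<450$. A union bound ends the proof. □

**Corollary 3.2** (Size of the smallest counterexample). *For $300K^{-2}\le\delta\le K^{-1}$, with absolute implied constants,*
$$\ln S(K,\delta)=\Theta\!\left(\frac{\ln(\delta K^2)}{\delta K}\right).$$

*Proof.* For $\delta\le1/(32K)$, the lower bound follows from Theorem 3.3. For larger $\delta$ it follows from $S(K,\delta)>K^2$, since the displayed fraction is then at most $32\ln K$.

For the upper bound, take $m=\lceil24/(\delta K)\rceil\le25/(\delta K)$ and $g=\lfloor K/(12m)\rfloor$. Then $1\le g\le\delta K^2/288$ and $g\ge K/(24m)$, so $1/(m^2g)\le\delta$. Theorem 3.2 gives $\ln S(K,\delta)=O(\ln K+m\ln(g+1))$. The term $\ln K$ is at most the displayed fraction, because $(\ln u)/u$ decreases for $300\le u\le K$. □

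Thus the order $1/K$ suggested by the example of Section 2 is correct for matrices with at most $K^a$ entries, for each fixed $a\ge3$. The admissible dead zone shrinks to order $K^{-2}$ as the size becomes exponential in $K$.

## 4. The staircase between $K^{-2}$ and $K^{-1}$

Lemma 3.1 treats each term separately, and one might expect to save rectangles by combining terms. We show that, in the worst case, there is asymptotically nothing to save.

We need two auxiliary facts, for which we claim no novelty. The first is a bound of Erdős–Ko–Rado type, proved by a density increment in the manner of Frankl and Rödl [11]. The second is a product form of the spectral bound for point–line incidences [12].

**Lemma 4.1** (Few agreements). *If $A,B\subseteq\mathbb Z_3^\nu$, and every $a\in A$ agrees with every $b\in B$ in at least $t$ positions, then $\mu(A)\mu(B)\le4^{-t}$.*

For a prime $p$, define $(u,v)\circ(u',v')=u+u'+vv'$ on $\mathbb F_p^2$.

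**Lemma 4.2** (Prescribed values). *Let $F,F'\subseteq(\mathbb F_p^2)^\nu$ satisfy $\mu(F)\mu(F')>1/p$. For every $z\in\mathbb F_p^\nu$, there are $\omega\in F$ and $\omega'\in F'$ such that $\omega_i\circ\omega_i'=z_i$ for all $i$.*

The construction below uses the same terms at $r+1$ different scales. Masks remove the entries that would violate (1). They do so by checking a certificate shared between the row and the column, an idea related to the cheat sheets of [13] and to the gadgets of communication complexity [14].

**Theorem 4.1** (The steps of the staircase). *Let $r\ge1$ be an integer.*

1. *If $\delta\le(K+1)^{-1-1/r}$, then $R(K,\delta)\le rK$.*
2. *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that $R(K,\delta)\ge(1-\varepsilon)(r+1)K$ whenever $K\ge Cr^9$ and $Cr^{11}K^{-1-1/r}\le\delta<1/2$.*

*Proof.* The first claim follows from Lemma 3.1, since $K\delta^{r/(r+1)}\le K/(K+1)<1-\delta$. It suffices to prove the second with $1-9\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon\le1/4$.

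*The parameters.* Choose a prime $p$ with $(r/\varepsilon)^2\le p\le2(r/\varepsilon)^2$, and put
$$L_0=9(r+1)p^4,\qquad g=\lceil L_0/\varepsilon\rceil,\qquad \nu=\left\lfloor\frac K{3g+L_0}\right\rfloor,\qquad D=\nu g.$$
Then $g=O_\varepsilon(r^9)$, and $3D\ge(1-2\varepsilon)K$ if $C$ is large.

Choose $\eta\in(0,1/4)$ so that the binary entropy of $2\eta$ is $\varepsilon/2$, and put $m=\eta D$. Select greedily a family $\mathcal C$ of $\lfloor D/2\rfloor$-subsets of $[\nu]\times[g]$ such that $|T\setminus T'|\ge m$ for distinct members. Each selection excludes at most $2^{\varepsilon D/2}$ of the at least $2^D/(D+1)$ candidates. For large $C$, we therefore have
$$\log_2|\mathcal C|\ge(1-\varepsilon)D,\qquad m\ge\eta K/6\ge1,\qquad pg\,m^{-1-1/r}\le\delta. \tag{3}$$

*The construction.* Rows and columns are both labeled by
$$(s,a,\omega,T)\in\{0,\dots,r\}\times\mathbb Z_3^\nu\times(\mathbb F_p^2)^\nu\times\mathcal C.$$
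There are $3D$ terms, indexed by $[\nu]\times\mathbb Z_3\times[g]$. The row $(s,a,\omega,T)$ has weight $m^{-s/r}$ on the terms $(i,a_i,y)$ with $(i,y)\in T$. The column $(s',b,\omega',T')$ has weight $m^{s'/r-1}$ on the terms $(i,b_i,y)$ with $(i,y)\notin T'$. All other weights are zero. The corresponding entry of $\boldsymbol Z$ is
$$m^{-1-(s-s')/r}\,\bigl|\{(i,y)\in T\setminus T':a_i=b_i\}\bigr|. \tag{4}$$

Put $z_0=0$, and read $z_i=\omega_i\circ\omega_i'$ as an integer in $\{0,\dots,p-1\}$. We mask the entry if, for some $i\in[\nu]$, one of the following holds:

- $s<s'$;
- $s=s'$ and $1[a_i=b_i]\ne1[a_1=b_1]$;
- $s>s'$ and $z_i\ne z_{i-1}+1[a_i=b_i]$, as integers.

For fixed $i$, this condition depends on the row only through $(s,a_1,a_i,\omega_{i-1},\omega_i)$. It therefore defines a union of at most $L_0$ rectangles. The total number of terms is at most $3D+\nu L_0\le K$.

Consider a free entry. If $s=s'$, then either $a$ and $b$ agree nowhere and (4) vanishes, or $a=b$. In the latter case, (4) is $0$ for $T=T'$ and at least $1$ otherwise. If $s>s'$, then $a$ and $b$ agree in $z_\nu<p$ positions, and (4) is at most $\delta$ by (3). Lemma 3.2 thus yields a $(K,\delta)$-mixture $\boldsymbol X$.

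*The lower bound.* The rows and columns with given labels $(s,a,\omega)$ form a *block*, which is the complement of an identity matrix of size $|\mathcal C|$. Its rows are distinct. Hence, in any cover, at least $\log_2|\mathcal C|$ rectangles meet it.

Fix a 1-rectangle, and let $A_s$ be the set of pairs $(a,\omega)$ for which it meets the block $(s,a,\omega)$. Two words $a$ occurring in $A_s$ must agree somewhere, since otherwise the rectangle contains a zero. At most one of the three translates of a word by constant words can therefore occur, and $\mu(A_s)\le1/3$.

Next, at most one $s$ satisfies $\mu(A_s)>2p^{-1/2}$. Suppose that this holds for both $s$ and $s'$, with $s>s'$. The words $a$ whose fiber $\{\omega:(a,\omega)\in A_s\}$ has density greater than $p^{-1/2}$ form a set of density greater than $p^{-1/2}$. The same holds for $s'$. By Lemma 4.1, two such words, $a$ for $s$ and $b$ for $s'$, agree in fewer than $\log_4p$ positions. By Lemma 4.2, their fibers contain $\omega$ and $\omega'$ for which each $z_i$ equals the number of agreements among the first $i$ positions. The rectangle then contains a free entry with $s>s'$, which is a zero.

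Consequently, every 1-rectangle satisfies $\sum_s\mu(A_s)\le1/3+2rp^{-1/2}\le1/3+2\varepsilon$. Counting incidences between rectangles and blocks gives
$$\operatorname{rank}_{\mathbb B}\{\boldsymbol X\}\ge\frac{(r+1)(1-\varepsilon)D}{1/3+2\varepsilon}\ge(1-9\varepsilon)(r+1)K.\qquad\square$$

**Corollary 4.1** (The staircase). *For every fixed $\alpha>1$,*
$$\lim_{K\to\infty}\frac{R(K,K^{-\alpha})}{K}=\left\lceil\frac1{\alpha-1}\right\rceil.$$

*Proof.* Let $r$ be the right-hand side, so that $\alpha\ge1+1/r$. In Lemma 3.1, take $r_k=r$ for $k<K$ and $r_K=r+1$. The sum in its hypothesis is at most $1-1/K+o(1/K)$, which is less than $1-K^{-\alpha}$ for large $K$. Hence $R(K,K^{-\alpha})\le rK+1$.

The lower bound is trivial for $r=1$. For $r\ge2$ we have $\alpha<1+1/(r-1)$, and Theorem 4.1 applies with $r-1$ in place of $r$. □

For example, the limit is $2$ for $3/2\le\alpha<2$, and $3$ for $4/3\le\alpha<3/2$.

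## 5. The *Boolean* rank beyond $K^{-1}$

### 5.1. An upper bound

When $\delta\ge1/K$, a one may consist entirely of contributions lying in the dead zone. Terms must then be treated in groups.

**Theorem 5.1** (Wide dead zones: upper bound). *For $0<\delta\le1/5$,*
$$R(K,\delta)\le K(\log_2K+8)^{\lceil10\delta K\rceil}.$$

*Proof.* By monotonicity, we may assume that $\delta\ge1/(10K)$. Divide the terms as evenly as possible into $\lfloor1/(5\delta)\rfloor$ groups. At most $K$ groups are nonempty, and each has at most $\lceil10\delta K\rceil\le20\delta K$ terms.

Round each entry $w$ of $\boldsymbol W$ down to a value $\hat w$ in $\{0\}\cup\{2^{-s}:0\le s\le\lceil\log_2(20K)\rceil\}$. There are at most $\log_2K+8$ such values, and $\hat w\ge(w-1/(20K))/2$.

For each group and each possible rounded vector $u$ on it, take the rows that round to $u$ on the group, and the columns $j$ with $\sum_ku_k\boldsymbol H_{jk}>\delta$. This is a 1-rectangle. At every one of $\boldsymbol X$, some group contributes at least $5\delta(1-\delta)\ge4\delta$. After rounding, it still contributes at least $(4\delta-\delta)/2>\delta$. These rectangles therefore cover all the ones. □

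### 5.2. A lower bound matching up to logarithmic factors in the exponent

Our rows and columns will be words. Masks will remove the pairs of words that agree in an intermediate number of designated positions. To do this with few masks, we use local rules based on a standard random expander.

**Lemma 5.1** (Expansion and sampling). *Let $n$ be large, let $\Delta\ge16\ln n$ be an integer, and let $t$ be a positive integer. There are maps $\pi_1,\dots,\pi_\Delta:[n]\to[t]$ such that the sets $\Gamma(k)=\{(i,\pi_i(k)):i\in[\Delta]\}$ have the following properties.*

1. *Every nonempty $F\subseteq[n]$ with $|F|\le t/256$ satisfies $|\bigcup_{k\in F}\Gamma(k)|>\frac34\Delta|F|$.*
2. *For every $Y\subseteq[\Delta]\times[t]$, fewer than $32t$ indices $k$ satisfy $\bigl||\Gamma(k)\cap Y|-|Y|/t\bigr|\ge\Delta/4$.*

Fix such maps, with $\Delta$ even, $16\ln n\le\Delta\le17\ln n$, and $t\le n/64$ a positive multiple of $512$. Let $V$ consist of three kinds of nodes:

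- the *main* nodes $k\in[n]$;
- the *buckets* in $[\Delta]\times[t]$;
- the *counters* $(k,i,j)$, with $k\in[n]$ and $1\le j\le i\le\Delta$.

Write $\beta(k,i)=(i,\pi_i(k))$. We impose the following rules whenever the nodes involved exist:
$$k\Rightarrow\beta(k,i),\qquad \beta(k,i)\Rightarrow(k,i,1),\qquad (k,i-1,j)\Rightarrow(k,i,j),$$
$$(k,i-1,j-1)\text{ and }\beta(k,i)\Rightarrow(k,i,j),\qquad (k,\Delta,\Delta/2)\Rightarrow k.$$
The counter $(k,i,j)$ records that at least $j$ of the first $i$ buckets of $k$ are present. Thus a main node implies all its buckets, and any half of its buckets imply the main node. There are $O(n\Delta^2)$ nodes and rules, and each rule involves at most three nodes.

A subset of $V$ is *closed* if it obeys all the rules. The smallest closed set containing $J$ is denoted $\operatorname{cl}(J)$.

**Lemma 5.2** (Closed sets).

1. *A closed set has fewer than $32t$ or at least $n/2$ main nodes.*
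2. *If $|J|\le t/512$, then $\operatorname{cl}(J)$ has fewer than $t/256$ main nodes.*

*Proof.* Suppose that a closed set has at least $32t$ main nodes, and let $Y$ be its set of buckets. Each of these nodes has $\Gamma(k)\subseteq Y$, so $|Y|/t>3\Delta/4$ by Lemma 5.1(2). By the same property, more than $n-32t\ge n/2$ indices have $|\Gamma(k)\cap Y|>\Delta/2$. They all belong to the closed set.

The second claim uses an expansion argument familiar from expander codes [15]. Generate $\operatorname{cl}(J)$ one rule at a time, and list its main nodes in order of appearance, starting with those of $J$. Suppose that the list reaches length $\sigma=t/256$.

Call $k$ *seeded* if $J$ contains $k$ or one of its counters. When an unseeded node appears, at least half of its buckets are already present. These buckets belong to $J$ or to earlier main nodes. If $J$ contains $b$ buckets, at most $|J|-b$ nodes are seeded. The first $\sigma$ main nodes therefore have at most
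$$b+\frac\Delta2\sigma+\frac\Delta2(|J|-b)\le\frac34\Delta\sigma$$
buckets in total. This contradicts Lemma 5.1(1). □

We also need the spread lemma, which originates in the work of Alweiss, Lovett, Wu and Zhang [16]. A nonempty family $\mathcal F$ of subsets of a finite set $U$ is *$\kappa$-spread* if each $T\subseteq U$ is contained in at most $\kappa^{-|T|}|\mathcal F|$ members. Theorem 1.6 of [17] provides an absolute constant $C_0$ with the following property. If $\mathcal F$ is $\kappa$-spread and its members have size at most $\ell$, then a uniformly random subset of $U$ of density $C_0(\ln\ell)/\kappa$ contains a member, with probability tending to $1$ as $\ell\to\infty$.

Applying this to a random half of $U$ and to its complement gives the form we use:

$(\ast)$ *If $\ell$ is large, $|U|$ is even and $\kappa\ge2C_0\ln\ell$, then $\mathcal F$ has two disjoint members.*

The combination of $(\ast)$ with a density-maximizing restriction follows the lifting arguments of [14, 18]. The additional point here is that the restricted coordinates must form a closed set.

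**Theorem 5.2** (Wide dead zones: lower bound). *There is an absolute constant $c>0$ such that, for $K\ge2$ and $0\le\delta<1/2$,*
$$R(K,\delta)\ge\exp\!\left(\frac{c\,\delta K}{\ln^5K}\right).$$

*Proof.* Since $R(K,\delta)\ge2$, we may assume that $\delta K/\ln^5K$ exceeds a large constant.

*The construction.* Put $n=\lfloor c_1K/\ln^5K\rfloor$, for a small absolute constant $c_1>0$. Let $t$ be the largest multiple of $512$ not exceeding $\delta n/64$, so that $t\ge\delta n/128$. Construct $V$ as above, and let $q$ be the least even integer with $q\ge4C_0\ln|V|$. Then $q=O(\ln n)$.

Rows and columns are words in $[q]^V$. Let $E(a,b)=\{v\in V:a_v=b_v\}$. For each $(k,x)\in[n]\times[q]$, introduce a term with row weights $1[a_k=x]$ and column weights $(2/n)1[b_k=x]$. Then
$$\boldsymbol Z_{ab}=\frac2n\,|E(a,b)\cap[n]|.$$

Mask the entries for which $E(a,b)$ is not closed. The violation of a given rule depends on at most three letters of $a$, so it defines a union of at most $q^3$ rectangles. The total number of terms is $O(n\Delta^2q^3)=O(n\ln^5n)$, which is at most $K$ for small $c_1$.

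By Lemma 5.2(1), each free entry is less than $64t/n\le\delta$ or at least $1$. We obtain a $(K,\delta)$-mixture $\boldsymbol X$, whose diagonal consists of ones.

*The lower bound.* Suppose that $\operatorname{rank}_{\mathbb B}\{\boldsymbol X\}\le2^{t/512}$. Some rectangle of a minimum cover contains at least a fraction $2^{-t/512}$ of the diagonal. There is thus a set $A\subseteq[q]^V$ with $\mu(A)\ge2^{-t/512}$ such that $A\times A$ is a 1-rectangle.

For a partial word $x$, let $\mu(A\mid x)$ be the fraction of its completions that belong to $A$. Choose $J\subseteq V$ and $x\in[q]^{\operatorname{cl}(J)}$ maximizing
$$2^{-|J|}\mu(A\mid x).$$
Comparison with $J=\emptyset$ gives $|J|\le t/512$. By Lemma 5.2(2), $\operatorname{cl}(J)$ has fewer than $t/256$ main nodes.

Let $T\subseteq V\setminus\operatorname{cl}(J)$ and $y\in[q]^T$. By averaging, the partial word $(x,y)$ has an extension to $\operatorname{cl}(J\cup T)$ on which the density of $A$ is no smaller. Maximality therefore gives
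$$\mu(A\mid x,y)\le2^{|T|}\mu(A\mid x).$$
Among the words of $A$ extending $x$, the fraction that also extend $y$ is thus at most $(2/q)^{|T|}$.

Represent each of these words by the set $\{(v,a_v):v\notin\operatorname{cl}(J)\}$. We have shown that the resulting family is $(q/2)$-spread. By $(\ast)$ with $\ell=|V|$, it has two disjoint members. The corresponding words $a,b\in A$ satisfy $E(a,b)=\operatorname{cl}(J)$. This set is closed and has fewer than $t/256$ main nodes, so $\boldsymbol X_{ab}=0$. This is a contradiction.

Hence $\operatorname{rank}_{\mathbb B}\{\boldsymbol X\}>2^{t/512}$, which proves the theorem. □

For comparison, suppose that the $N\times N$ identity is a $(K,\delta)$-mixture with $0<\delta\le1/5$. Dividing each row of $\boldsymbol Z$ by its diagonal entry and applying [9] gives $\ln N=O((1+\delta^2K)\ln(1/\delta))$. At $\delta=K^{-1/2}$, the identity therefore yields only polynomial Boolean rank, whereas the worst case is $\exp(K^{1/2+o(1)})$. Theorem 5.2 gives superpolynomial Boolean rank already for $\delta=(\ln^7K)/K$.

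## 6. Conclusions

We studied what an exact post-nonlinear fit with $K$ terms and factors in $[0,1]$ implies about the Boolean rank. For dead zones up to order $K^{-2}$, thresholding gives a Boolean decomposition with $K$ terms. Between $K^{-2}$ and $K^{-1}$, the worst-case number of Boolean sources per relaxed source increases asymptotically by integer steps. Shortly beyond $K^{-1}$, it becomes superpolynomial. For matrices of size polynomial in $K$, random thresholding remains exact up to order $K^{-1}$.

These are worst-case results for fits that satisfy (1) at every entry, and we have not optimized the constants. Two questions remain open: the asymptotic constant in the exactness threshold, which lies between $1$ and $64$ if it exists, and the logarithmic factors separating the exponents in Theorems 5.1 and 5.2.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 4.1.* We may assume that $A$ and $B$ are nonempty. We use induction on $\nu$, the case $\nu=0$ being trivial. Let $A_x$ and $B_x$ be the sections obtained by fixing the last letter to $x$. Put $\alpha_x=\mu(A_x)/\mu(A)$ and $\beta_x=\mu(B_x)/\mu(B)$. Both triples have sum $3$.

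If $\alpha_x\beta_y\ge1$ for some $x\ne y$, apply the induction hypothesis to $A_x,B_y$ with the same $t$. If $\alpha_x\beta_x\ge4$ for some $x$, apply it to $A_x,B_x$ with $t-1$. It remains to show that one of these cases occurs.

If the maxima of $\alpha$ and $\beta$ are attained at different letters, the first case occurs. Otherwise, let $x$ maximize both, and assume by symmetry that $\alpha_x\ge\beta_x\ge1$. If $\beta_x\ge2$, the second case occurs. If not, some $y\ne x$ has $\beta_y\ge(3-\beta_x)/2$, and then $\alpha_x\beta_y\ge\beta_x(3-\beta_x)/2\ge1$. □

*Proof of Lemma 4.2.* For $\zeta\in\mathbb F_p$, let $\boldsymbol B_\zeta$ be the matrix indexed by $\mathbb F_p^2$ with entries $p^{-1}1[(u,v)\circ(u',v')=\zeta]$. It is symmetric and doubly stochastic. Counting common solutions of two linear equations gives
$$\boldsymbol B_\zeta^2=p^{-1}\boldsymbol I+p^{-2}(\mathbf 1-\boldsymbol E),$$
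where $\mathbf 1$ is the all-ones matrix and $\boldsymbol E$ has entries $1[v=v']$. Since $\boldsymbol E$ is positive semidefinite, $\boldsymbol B_\zeta$ has norm at most $p^{-1/2}$ on the orthogonal complement of the constant vectors. The same holds for the Kronecker product $\boldsymbol B=\bigotimes_i\boldsymbol B_{z_i}$.

If $\boldsymbol f,\boldsymbol f'$ are the indicator vectors of $F,F'$, it follows that
$$p^{-2\nu}\boldsymbol f^{\mathsf T}\boldsymbol B\boldsymbol f'\ge\mu(F)\mu(F')-\sqrt{\mu(F)\mu(F')/p}>0.$$
Thus $\boldsymbol B$ has a nonzero entry in $F\times F'$. □

*Proof of Lemma 5.1.* Choose all values $\pi_i(k)$ independently and uniformly.

For a set $F$ of size $\sigma\le t/256$, expose its $\sigma\Delta$ buckets one at a time. Each repeats an earlier one with conditional probability at most $\sigma/t\le2^{-8}$. The probability of at least $\sigma\Delta/4$ repetitions is at most $2^{\sigma\Delta}2^{-2\sigma\Delta}$. The first property therefore fails with probability at most $\sum_{\sigma\ge1}(n2^{-\Delta})^\sigma=o(1)$.

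For fixed $Y$ and $k$, Hoeffding's inequality bounds the probability of the deviation in the second property by $2e^{-\Delta/8}$. These events are independent for different $k$. Since $n\le e^{\Delta/16}$, the second property fails with probability at most
$$2^{\Delta t}\binom n{32t}(2e^{-\Delta/8})^{32t}\le2^{\Delta t}(ne^{-\Delta/8})^{32t}\le(2e^{-2})^{\Delta t}=o(1).\qquad\square$$
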